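# A Short Proof of the Stability Bounds for Variable Step-Size LMS

Claude

*Autonomous unpublished manuscript*

**Abstract—** Gelfand, Wei, and Krogmeier studied the step-size intervals on which variable step-size LMS (VSLMS) has mean-square bounded weights for independent Gaussian data. They found the stability regions for one tap and bounded them for several taps. This paper gives a short, self-contained proof of their four theorems. The hardest of these concerns posterior step-sizes, which may depend on the current sample. For that case, the interference from all other taps is treated as one Gaussian variable, which leaves only two cross terms. An explicit invariant bound on the weight variances then replaces the analysis of a nonsymmetric state matrix. The argument recovers the original constants and improves them for three or more taps. For prior step-sizes, which depend only on the past, a weighted sum of squares shows that the stability region equals the fixed step-size region, as those authors conjectured.

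**Index Terms—** Adaptive filtering, LMS algorithm, mean-square stability, variable step-size.

## I. INTRODUCTION

A VSLMS filter updates its weights by

$$w(k+1)=w(k)+\alpha_k e_k x(k),\qquad k=0,1,\ldots \tag{1}$$

where $x(k)$ is the regressor and $e_k$ is the error. The step-size $\alpha_k$ is computed from the data and confined to an interval $[\underline\alpha,\bar\alpha]$. The stability problem is to decide which intervals keep the weights mean-square (MS) bounded, whatever rule produces $\alpha_k$.

For a fixed step-size and independent Gaussian regressors, the exact threshold $\alpha^*$ is due to Horowitz and Senne [2] and Feuer and Weinstein [3]. Gelfand, Wei, and Krogmeier [1] showed that $\bar\alpha<\alpha^*$ is not enough when the step-size can react to the current sample. Their main result, Theorem 4 of [1], gives inner and outer bounds on the stability region of these posterior rules for a multiple tap filter. They also solved the single tap case and gave an inner bound for prior rules.

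Theorems 1–4 below contain the theorems of [1] with the same numbers. No result of [1]–[3] is used in the proofs.

### A. Some Comments on the Methods and on Earlier Work

The proof of the posterior inner bound in [1] has three stages.

1. The covariance update is expanded over pairs of taps, and the cross terms are estimated by conditioning on signs.
2. The correlation between step-size and noise produces a nonlinear term. Because the state matrix is not symmetric, this term is carried through an $n$-step recursion.
3. The eigenvalues of the state matrix are located by the method of [3].

The outer bound requires a further proposition on the divergence of linear difference equations.

Here the first stage becomes the square of a sum of two terms. The other two stages become a one-step induction, and divergence follows by taking a lower limit.

Several ingredients are borrowed. The comparison of weight variances with a linear recursion, the pointwise maximization over the step-size, and the two-valued destabilizing rule come from [1]. The centering inequality (12) is standard and does the job of the sign conditioning in [1]. Proposition 1 is an explicit case of the classical positive-vector test for nonnegative matrices [4]. Weighted norms [5], the use of Minkowski's inequality to split off noise [6], and inductive covariance bounds for deterministic step-sizes [7] are all familiar in the analysis of LMS.

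For a fixed step-size, short derivations of $\alpha^*$ were given by Foley and Boland [8], using a theorem of Gantmacher, and by Valeyre [9], using the symmetry of the state matrix. I know of no earlier simplification for the data-dependent step-sizes of [1].

## II. THE SET-UP

Consider (1) with $e_k=(w^*-w(k))^Tx(k)+n_k$, under the assumptions of [1].

- **A1)** The $x(k)\in\mathbb R^d$ are i.i.d. $N(0,R)$, where $R$ has eigenvalues $\lambda_1,\ldots,\lambda_d>0$.
- **A2)** The $n_k$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.
- **A3)** The regressors, the noise, and $w(0)$ are independent, and $E\|w(0)\|^2<\infty$.

As in [1], positivity of $\sigma^2$ is needed only for instability. Without noise, a filter started at $w^*$ never moves.

A step-size sequence is *prior* if $\alpha_k$ is a measurable function of $(x(j),e_j)_{j<k}$. It is *posterior* if $j=k$ is also allowed. The region $S_{\rm prior}$ consists of the pairs $0<\underline\alpha\le\bar\alpha$ such that $\sup_kE\|w(k)\|^2<\infty$ for every prior sequence with values in $[\underline\alpha,\bar\alpha]$. The regions $S_{\rm posterior}$ and $S_{\rm fixed}$ are defined likewise, so

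$$S_{\rm posterior}\subseteq S_{\rm prior}\subseteq S_{\rm fixed}.$$

The function

$$G(\alpha)=\sum_{i=1}^d\frac{\alpha\lambda_i}{2(1-\alpha\lambda_i)}$$

increases from $0$ to $\infty$ on $(0,1/\max_i\lambda_i)$. Let $\alpha^*$ be the point of that interval where $G=1$, and put

$$\Delta=\{(\underline\alpha,\bar\alpha):0<\underline\alpha\le\bar\alpha<\alpha^*\}.$$

Choose an orthogonal $M$ with $M^TRM=\operatorname{diag}(\lambda_1,\ldots,\lambda_d)$, and set

$$y(k)=M^Tx(k),\qquad v(k)=M^T(w(k)-w^*),\qquad c_i(k)=E\{v_i(k)^2\}.$$

The weights are MS bounded exactly when the vectors $c(k)$ are bounded. Let $E_k$ denote expectation given the past, meaning $w(0)$ and $(x(j),n_j)_{j<k}$. We usually omit the time index $k$. Given the past, $v$ and any prior step-size are constants, while $y_1,\ldots,y_d,n$ are independent with $y_i\sim N(0,\lambda_i)$.

In these coordinates, (1) reads

$$v_i(k+1)=u_i+\alpha y_in,\qquad u_i=(1-\alpha y_i^2)v_i-\alpha y_is_i,\qquad s_i=\sum_{j\ne i}y_jv_j. \tag{2}$$

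Since $\alpha$ is bounded, every $c_i(k)$ is finite by induction. Two consequences of (2) will be used.

First, for any step-size rule, Minkowski's inequality gives

$$\sqrt{c_i(k+1)}\le\sqrt{E\{u_i^2\}}+\bar\alpha\sigma\sqrt{\lambda_i}. \tag{3}$$

Second, if $\alpha$ is prior, or is a function of $y_1^2,\ldots,y_d^2$, then

$$E_k\{v_i(k+1)^2\}=E_k\{(1-\alpha y_i^2)^2\}v_i^2+\sum_{j\ne i}E_k\{\alpha^2y_i^2y_j^2\}v_j^2+\sigma^2E_k\{\alpha^2y_i^2\}. \tag{4}$$

Indeed, each cross term either is odd in some $y_j$ with $j\ne i$ or contains the independent zero-mean factor $n$.

The worst step-size for tap $i$ alone is described by

$$\rho_i=E\Big\{\max_{\underline\alpha\le\alpha\le\bar\alpha}(1-\alpha y_i^2)^2\Big\},\qquad
a_i(k)=\begin{cases}\bar\alpha,&(\underline\alpha+\bar\alpha)\,y_i(k)^2>2,\\ \underline\alpha,&\text{otherwise.}\end{cases} \tag{5}$$

By convexity the maximum occurs at an endpoint, and comparing the two endpoints shows that $a_i$ attains it. The sequence $a_i(k)$ is a posterior step-size.

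All the stability conditions below have the same form. Given numbers $r_i\ge0$ and $b_i,m_i>0$, call the triple $(r,b,m)$ *admissible* if

$$r_i<1\ \text{ for all } i\qquad\text{and}\qquad g:=\sum_{i=1}^d\frac{b_im_i}{1-r_i+b_im_i}<1. \tag{6}$$

Associate with any triple the nonnegative matrix $A$ defined by

$$(Ac)_i=r_ic_i+b_i\sum_{j\ne i}m_jc_j .$$

The following elementary fact is proved in the Appendix. Inequalities between vectors are componentwise.

**Proposition 1:** Let $c(k)\ge0$ be a sequence in $\mathbb R^d$.

a) If $(r,b,m)$ is admissible and $\sqrt{c_i(k+1)}\le\sqrt{(Ac(k))_i}+K$ for all $i,k$ and some constant $K$, then $c(k)$ is bounded.

b) If $(r,b,m)$ is not admissible and $c(k+1)=Ac(k)+h$ for a constant vector $h>0$, then $\sum_ic_i(k)\to\infty$.

## III. STABILITY REGION FOR A SINGLE TAP

Let $d=1$ and drop the tap index. Then $\alpha^*=2/(3\lambda)$, and (6) says only that $r<1$.

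**Theorem 1:** For $d=1$, $S_{\rm prior}=\Delta$.

**Theorem 2:** For $d=1$,

$$S_{\rm posterior}=\{(\underline\alpha,\bar\alpha)\in\Delta:\rho<1\}.$$

If $\rho\ge1$, the rule $\alpha_k=a(k)$ gives $E\{v(k)^2\}\to\infty$.

*Remark 1:* Theorem 1 is a case of Theorem 3, which is proved below for every $d$.

*Proof of Theorem 2:* Here $s=0$, so $E\{u^2\}\le\rho\,c(k)$ for every posterior rule. If $\rho<1$, then (3) and Proposition 1a) give stability. Moreover, $\rho<1$ forces $\bar\alpha<\alpha^*$, because $\rho\ge1-2\bar\alpha\lambda+3\bar\alpha^2\lambda^2$.

For the rule $a(k)$, (4) gives $c(k+1)=\rho\,c(k)+\sigma^2E\{a^2y^2\}$, which diverges if $\rho\ge1$. ∎

## IV. STABILITY REGION FOR MULTIPLE TAPS

Put

$$\delta_1=\frac{\bar\alpha-\underline\alpha}{\pi},\qquad\delta_2=\frac{\bar\alpha^2-\underline\alpha^2}{\pi}.$$

**Theorem 3:** For every $d\ge1$, $S_{\rm prior}=S_{\rm fixed}=\Delta$.

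**Theorem 4:** Let $d\ge2$.

a) Fix any $\kappa\ge1$, and set

$$r_i=\rho_i+\kappa(\delta_1\lambda_i+4\delta_2\lambda_i^2),\qquad b_i=(\bar\alpha^2+\kappa\delta_2)\lambda_i+\delta_1. \tag{7}$$

Then

$$S_{\rm posterior}\supseteq\Big\{(\underline\alpha,\bar\alpha)\in\Delta:\ \max_ir_i<1,\ \ \sum_i\frac{b_i\lambda_i}{1-r_i+b_i\lambda_i}<1\Big\}. \tag{8}$$

b) Fix any tap $\ell$, and set

$$\hat r_i=E\{(1-a_\ell y_i^2)^2\},\qquad\nu=E\{a_\ell^2\},\qquad\mu_i=E\{a_\ell^2y_i^2\}/\nu.$$

Then

$$S_{\rm posterior}\subseteq\Big\{(\underline\alpha,\bar\alpha)\in\Delta:\ \max_i\hat r_i<1,\ \ \sum_i\frac{\nu\mu_i^2}{1-\hat r_i+\nu\mu_i^2}<1\Big\}. \tag{9}$$

If either inequality in (9) fails, the rule $\alpha_k=a_\ell(k)$ gives $E\|v(k)\|^2\to\infty$.

*Remark 2:* Theorem 4 of [1] is the case $\kappa=d-1$, with $\ell$ the index of a largest eigenvalue. In the notation of that paper, $\gamma_1=(d-1)\delta_2$, $\gamma_2=\delta_1$, and $\bar\alpha^2-\gamma_3=\nu$. (Some displays are corrupted in the copy of [1] available to me, so the constants were matched with the variance recursions in its proofs, in particular its equation (44).) The summands in (8) increase with $r_i$ and $b_i$. Hence the region for $\kappa=1$ contains the inner bound of [1].

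*Remark 3:* Theorem 3 of [1] shows that $S_{\rm prior}$ contains a certain subset of $\Delta$. The equality $S_{\rm prior}=\Delta$ is conjectured in Remark 4 of [1].

*Remark 4:* For fixed $\bar\alpha$, as $\underline\alpha\downarrow0$, the number $\hat r_\ell=\rho_\ell$ increases to $E\max\{1,(1-\bar\alpha y_\ell^2)^2\}>1$. By Theorems 2 and 4b), every sufficiently small $\underline\alpha$ then gives a pair outside $S_{\rm posterior}$. Thus $S_{\rm posterior}$ is strictly smaller than $\Delta$ for every $d$ and $R$.

*Proof of Theorem 3:* Put $Q=\sum_j\lambda_jv_j^2$. For a prior step-size, (4) and $E\{y_i^4\}=3\lambda_i^2$ give

$$E_k\{v_i(k+1)^2\}=v_i^2-2\alpha\lambda_i(1-\alpha\lambda_i)v_i^2+\alpha^2\lambda_i(Q+\sigma^2). \tag{10}$$

Suppose that $\bar\alpha<\alpha^*$, so that $G(\bar\alpha)<1$, and define

$$V(k)=\sum_i\frac{v_i(k)^2}{1-\bar\alpha\lambda_i}.$$

Divide (10) by $1-\bar\alpha\lambda_i>0$ and sum over $i$. Since $\underline\alpha\le\alpha\le\bar\alpha$,

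$$
\begin{aligned}
E_kV(k+1)&\le V(k)-2\alpha Q+2\alpha G(\bar\alpha)(Q+\sigma^2)\\
&\le V(k)-2\underline\alpha\,(1-G(\bar\alpha))\,Q+2\bar\alpha\sigma^2.
\end{aligned} \tag{11}
$$

Both $Q$ and $V$ are positive definite quadratic forms in $v$. Therefore $EV(k+1)\le(1-\varepsilon)EV(k)+2\bar\alpha\sigma^2$ for some fixed $\varepsilon\in(0,1)$. This proves $\Delta\subseteq S_{\rm prior}$.

Conversely, suppose that the constant step-size $\bar\alpha$ is stable. The expectation of (10) is a recursion $c(k+1)=Ac(k)+h$ with $h>0$ and

$$b_i=\bar\alpha^2\lambda_i,\qquad m_i=\lambda_i,\qquad1-r_i+b_im_i=2\bar\alpha\lambda_i(1-\bar\alpha\lambda_i),$$

where $r_i=E\{(1-\bar\alpha y_i^2)^2\}$. By Proposition 1b), this triple is admissible. Hence $\bar\alpha\lambda_i<1$ for all $i$ and $G(\bar\alpha)=g<1$. This proves $S_{\rm fixed}\subseteq\Delta$. ∎

*Proof of Theorem 4a):* Suppose that $E_kZ=0$ and that a random variable $\beta$ takes values in a fixed interval $[p,q]$. However $\beta$ depends on $Z$,

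$$2|E_k\{\beta Z\}|=|E_k\{(2\beta-p-q)Z\}|\le(q-p)E_k|Z|. \tag{12}$$

Take any posterior rule, fix $i$, and square $u_i$ in (2) without expanding $s_i$:

$$u_i^2=(1-\alpha y_i^2)^2v_i^2+\alpha^2y_i^2s_i^2-2\alpha\,(y_is_iv_i)+2\alpha^2(y_i^3s_iv_i). \tag{13}$$

Put $z=\sqrt{\lambda_i}\,|v_i|$ and $\tau=(\sum_{j\ne i}\lambda_jv_j^2)^{1/2}$. Given the past, $s_i$ is $N(0,\tau^2)$ and independent of $y_i$. In particular, $y_is_iv_i$ and $y_i^3s_iv_i$ have conditional mean zero. A standard normal variable has first and third absolute moments $\sqrt{2/\pi}$ and $2\sqrt{2/\pi}$, so

$$E_k|y_is_iv_i|=\frac2\pi z\tau,\qquad E_k|y_i^3s_iv_i|=\frac4\pi\lambda_iz\tau.$$

Bound the first term of (13) using (5), the second using $\alpha\le\bar\alpha$, and the last two using (12) with $\beta=\alpha$ and $\beta=\alpha^2$. This gives

$$E_k\{u_i^2\}\le\rho_iv_i^2+\bar\alpha^2\lambda_i\tau^2+2\delta_1z\tau+4\delta_2\lambda_iz\tau.$$

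Since $\kappa\ge1$, we have $2z\tau\le\kappa z^2+\tau^2$ and $4z\tau\le\kappa(4z^2+\tau^2)$. With the constants (7), it follows that $E_k\{u_i^2\}\le r_iv_i^2+b_i\tau^2$, and hence

$$E\{u_i^2\}\le r_ic_i(k)+b_i\sum_{j\ne i}\lambda_jc_j(k).$$

The conditions in (8) say that $(r,b,\lambda)$ is admissible. By (3) and Proposition 1a), $c(k)$ is bounded. ∎

*Proof of Theorem 4b):* Take $\alpha_k=a_\ell(k)$. Of two distinct indices $i,j$, at least one differs from $\ell$; by symmetry, say it is $j$. Then $y_j$ is independent of $(a_\ell,y_i)$, so $\mu_j=\lambda_j$ and $E\{a_\ell^2y_i^2y_j^2\}=\nu\mu_i\mu_j$. The expectation of (4) is therefore

$$c_i(k+1)=\hat r_ic_i(k)+\nu\mu_i\sum_{j\ne i}\mu_jc_j(k)+\sigma^2\nu\mu_i.$$

If either inequality in (9) fails, then $(\hat r,\nu\mu,\mu)$ is not admissible, and Proposition 1b) gives $E\|v(k)\|^2\to\infty$. Finally, $S_{\rm posterior}\subseteq\Delta$ by Theorem 3. ∎

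### A. An Example

Let $R=I$, so that all $\rho_i$ have a common value $\rho$. The sufficient condition in (8) becomes

$$\rho+(d-1)\bar\alpha^2+(\kappa+d-1)\delta_1+\kappa(d+3)\delta_2<1.$$

For $\underline\alpha=\bar\alpha$, this is the exact fixed step-size condition $\bar\alpha<2/(d+2)$. For $\underline\alpha<\bar\alpha$, replacing $\kappa=d-1$ by $\kappa=1$ lowers the coefficient of $\delta_1$ from $2(d-1)$ to $d$. It also lowers the coefficient of $\delta_2$ from $(d-1)(d+3)$ to $d+3$.

## V. FURTHER DISCUSSION AND CONCLUSIONS

Two choices account for the shortness of the posterior proof. The first is to keep $s_i$ whole. A tap sees the rest of the filter only through this one conditionally Gaussian variable, so the calculation for $d$ taps is the same as for two. The factors $d-1$ in [1] come from estimating the summands of $s_i$ separately.

The second is to read the condition $g<1$ directly as the existence of a positive vector that $A$ decreases in every component. A large multiple of that vector absorbs the noise in one step, whether or not $A$ is symmetric.

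For prior step-sizes, the gain comes from summing over the taps before bounding the step-size. The componentwise bound in [1] lets each tap have its own worst step-size, whereas (11) uses the fact that all taps share one.

For posterior step-sizes and $d\ge2$, the result remains a pair of bounds, as in [1]. The exact region is not determined here.

## APPENDIX

*Proof of Proposition 1:* Put $D_i=1-r_i+b_im_i$. For every vector $t$,

$$t_i-(At)_i=D_it_i-b_i\,m^Tt. \tag{14}$$

a) Take $t_i=b_i/D_i>0$. Then $m^Tt=g$, so (14) gives $t_i-(At)_i=b_i(1-g)>0$. Choose $L>0$ so large that $c(0)\le L^2t$ and

$$L\sqrt{(At)_i}+K\le L\sqrt{t_i}\qquad\text{for all }i.$$

Since $A$ is nonnegative, $c(k)\le L^2t$ implies $\sqrt{c_i(k+1)}\le L\sqrt{(At)_i}+K\le L\sqrt{t_i}$. By induction, $c(k)\le L^2t$ for all $k$.

b) Suppose that $\sum_ic_i(k)$ does not tend to infinity. Then every $t_i=\liminf_kc_i(k)$ is finite. Since $A$ is nonnegative, taking lower limits gives $t\ge At+h$. In particular, $t_i>0$ and $t_i>r_it_i$, so $r_i<1$ and $D_i>0$.

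By (14), $D_it_i>b_i\,m^Tt$. Multiplying by $m_i/D_i$ and summing gives $m^Tt>g\,m^Tt$, so $g<1$. The triple is therefore admissible, contrary to the hypothesis. ∎
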